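# WHICH IMAGE DOES STOCHASTIC SOFT-BAYES RECONSTRUCT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many images can fit the same positron emission tomography (PET) data equally well, and a bound on the likelihood does not say which of them an algorithm returns. We settle this question for Stochastic Soft-Bayes, Li's online PET algorithm. On every instance, its iterates converge almost surely to a solution of an explicit linear program over the maximum-likelihood set. The limit is supported on one cell of a Delaunay subdivision of the pixels. When the program has a unique solution, the limit is sparse and does not depend on the initial image. The objective converges almost surely at rate $O(\log^2 t/t)$, where $O(1/\sqrt t)$ was known. The image converges at a polynomial rate that can be much slower, and we compute its exact exponent. With the correction term of the original Soft-Bayes algorithm, the limit moves to a point on the central path of the same linear program.

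***Index Terms***— Positron emission tomography, Soft-Bayes, implicit bias, Delaunay subdivision, central path.

## 1. INTRODUCTION

In PET, an image is estimated from Poisson counts, usually by maximum likelihood (ML). Li [1] showed how to compute the estimate with an online portfolio selection algorithm. Applied to Soft-Bayes [2], this gives Stochastic Soft-Bayes (SSB), which reads one measurement per iteration and drives the objective to its minimum at rate $O(1/\sqrt t)$.

The output that matters is the image, and the objective value need not determine it. With few views or a fine pixel grid, the ML estimates can form a polytope of large dimension. Proposition 1 of [1] also asserts that the iterates converge to an ML estimate. The argument given there controls only objective values, so it leaves this open when the estimate is not unique.

Does SSB converge, and to which image? Since it is a multiplicative method started at the uniform image, one might expect something close to the estimate of maximum entropy. The opposite happens. In each step, the logarithm of a pixel changes by $\log(1+\eta\xi)=\eta\xi-\eta^2\xi^2/2+\cdots$. The linear term cannot distinguish two ML estimates, but the quadratic term can. The step sizes of [1] are not square summable, by the narrowest of margins, so the quadratic term eventually decides the outcome.

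We prove the following. The first three results allow zeros in the system matrix, inconsistent data, and arbitrary degeneracy.

- SSB approaches the solutions of an explicit linear program over the ML polytope whenever $\sum_t\eta_t^2=\infty$. If $\sum_t\eta_t^2<\infty$, it converges instead to an ML estimate of maximal support.
- With the step sizes of [1], SSB converges to a single image. The objective error is $O(\log^2t/t)$. The distance to the solutions of the program is $\Theta(t^{-\sigma})$ for an explicit $\sigma$, whenever $\sigma<1/2$.
- The anytime algorithm of [2] contains a correction term that [1] omits. Restoring it changes the limit to an explicit point on the central path of the program.
- For a positive system matrix and a constant step size, the same linear function acts as a penalty in finite time, even when the ML estimate is unique.

The paper is theoretical, and we report no experiments.

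## 2. RELATED WORK

Expectation maximization (EM) converges to an ML estimate that depends on the initial image [4]. For consistent data, the related method SMART converges to the entropic projection of the initial image [5]. SSB is a close relative of RAMLA [6], online EM [7], and Newton's predictive recursion [8]. The convergence theorems we know for these three methods do not say which optimum is selected when there are several.

For the objective value, SSB and stochastic dual averaging have worst-case error $\tilde O(\sqrt{d/t})$ in dimension $d$ [1, 9]. EM achieves $O(\log d/t)$ with a full pass over the data in each iteration; see [10]. Rates of order $1/t$ for stochastic methods are known under strong convexity or at a unique nondegenerate optimum [11, 12, 13]. Our bound needs neither condition. Its constant is random and depends on the instance, so it complements the worst-case bounds.

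That gradient noise can favor sparse solutions is known from the study of label noise [14, 15, 16]. The closest work is by Pillaud-Vivien, Reygner, and Flammarion [17]. They observed that the Itô correction to the logarithm of the iterate is a weighted $\ell_1$ penalty, and our starting point is the discrete form of that observation. They analyze a diffusion model of least squares with injected Gaussian noise of fixed size. Assuming a nonnegative interpolator and a strict domination condition, they prove support recovery with persistent fluctuations. We analyze the discrete algorithm itself, driven by its own sampling noise, for a loss with unbounded derivatives. We obtain exact limits and matching rates without such assumptions.

The linear program that appears below is Rajan's characterization of the Delaunay triangulation [18]. Its entropic regularization was studied by Arroyo and Ortiz [19].

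## 3. A LINEAR PROGRAM OVER THE ML ESTIMATES

Let $a_i\in\mathbb R_+^d$ be the measurement vectors, $y_i$ the counts, and $Y=\sum_iy_i>0$. Assume that $d\ge2$, that every pixel is seen by some detector, and that $a_i\neq0$ whenever $y_i>0$. Put $p_i=y_i/Y$ and $b_{ij}=Ya_{ij}/\sum_ka_{kj}$. By [3], the ML estimates are the images $x_j=Yz_j/\sum_ka_{kj}$, where $z$ minimizes

$$f(z)=-\sum_ip_i\log\langle b_i,z\rangle$$

over the probability simplex $\Delta$. We work with $z$ and keep only the $n$ detectors with $p_i>0$. On $\mathbb R^n$ we use the inner product $\langle x,x'\rangle_p=\sum_ip_ix_ix_i'$ and its norm $\|\cdot\|$. Distances in $\Delta$ are in $\ell_1$.

Let $f^\star$ be the minimum, $Z^\star$ the set of minimizers, and $S$ the union of their supports. By strict concavity of the logarithm, $m_i=\langle b_i,z\rangle$ is the same for all $z\in Z^\star$. Represent pixel $j$ by the point $q_j\in\mathbb R^n$ with entries $q_{ij}=b_{ij}/m_i-1$, and define

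$$e(z)=\sum_jz_jq_j,\qquad u_i(z)=1+e_i(z),\qquad s_j=-\langle \mathbf 1,q_j\rangle_p,\qquad v_j=\|q_j\|^2 .$$

Then $Z^\star=\{z\in\Delta:e(z)=0\}$ and $f(z)-f^\star=-\sum_ip_i\log u_i(z)$. The optimality conditions say that $s_j\ge0$, with equality on $S$. If the data are fitted exactly and $j\in S$, then $v_j$ is the $\chi^2$-divergence of the detection distribution of pixel $j$ from $p$.

The linear program is

$$\text{minimize }\ \langle v,z\rangle\ \text{ over }z\in Z^\star. \tag{1}$$

Let $v^\circ$ be its value, $Z^\circ$ its solution set, and $S^\circ$ the union of the supports of its solutions.

We use linear programming duality in the following form.

**(D)** *If $\langle\ell,z\rangle\ge\nu$ on $Z^\star$, then some $\phi\in\mathbb R^n$ satisfies $\ell_j-\nu-\langle\phi,q_j\rangle_p\ge0$ for all $j$. Equality holds on the support of any $z\in Z^\star$ with $\langle\ell,z\rangle=\nu$.*

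Taking $\ell=v$ gives

$$r_j:=v_j-v^\circ-\langle\phi,q_j\rangle_p=\|q_j-\phi/2\|^2-\left(v^\circ+\|\phi\|^2/4\right)\ge0, \tag{2}$$

with equality on $S^\circ$. Thus the points indexed by $S^\circ$ lie on a sphere with no $q_j$ inside it. They span the Delaunay cell that contains the origin. If they are affinely independent, as for points in general position, then (1) has a unique solution. A unique solution is a vertex of $Z^\star$ and has at most $n$ nonzero pixels, however large $d$ is.

Let $M(z)=\sum_{j\notin S^\circ}z_j$. By (2), $Z^\circ=\{z\in Z^\star:M(z)=0\}$. Define

$$\rho=\min\left\{\frac{\langle v,z\rangle-v^\circ}{M(z)}:\ z\text{ is a vertex of }Z^\star,\ z\notin Z^\circ\right\}>0,$$

with $\rho=\infty$ if $Z^\circ=Z^\star$. If $\rho<\infty$, we apply (D) to $\langle v,z\rangle-\rho M(z)\ge v^\circ$ and choose $\phi$ in (2) so that $r_j\ge\rho$ for all $j\notin S^\circ$.

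## 4. TWO MARTINGALE TOOLS

Throughout, $\zeta_t$ denotes a bounded martingale difference sequence, which may change between formulas. The letter $C$ denotes deterministic constants. Constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ may be random, and asymptotic statements hold almost surely.

Let $|\zeta_t|\le C$, let $\gamma_t$ be predictable, and put $N_t=\sum_{k<t}\gamma_k\zeta_k$ and $Q_t=\sum_{k<t}\gamma_k^2$. Hoeffding's lemma and Ville's inequality give, for $\theta,x>0$,

$$\mathsf P\left(\exists t:\ N_t\ge\theta C^2Q_t/2+x/\theta\right)\le e^{-x}. \tag{3}$$

Apply this to $\pm N_t$ with $\theta=\sqrt{(\log m)/m}$ and $x=2\log m$, for $m=2,3,\dots$. The Borel–Cantelli lemma yields

$$N_t=O\left(\sqrt{(2+Q_t)\log(2+Q_t)}\right). \tag{4}$$

The second tool is a drift argument that does not need square-summable weights.

**Lemma 1.** *Let $\gamma_t>0$ be deterministic and nonincreasing, with $\sum_t\gamma_t=\infty$ and $\gamma_t\log t\to0$. Suppose that almost surely $X_t\ge0$ and*

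$$X_{t+1}\le X_t+\gamma_t(\zeta_t-g_t)\quad\text{for large }t,$$

*where $\liminf g_t\ge0$, and $X_t\to0$ along every subsequence on which $g_t\to0$. Then $X_t\to0$ almost surely.*

*Proof.* Fix rational $\varepsilon,\delta>0$. By (3) with $\theta=\delta/(C^2\gamma_k)$, the probability that $\sum_{t=k}^T\gamma_t(\zeta_t-\delta/2)\ge\varepsilon$ for some $T$ is at most $\exp(-\varepsilon\delta/(C^2\gamma_k))$. This is summable in $k$. So almost surely, for all such $\varepsilon$ and $\delta$, the event occurs for only finitely many $k$.

Given $\varepsilon$, the hypotheses provide $\delta$ such that $g_t\ge\delta$ whenever $t$ is large and $X_t\ge\varepsilon$. If $k$ is large and $X_t\ge\varepsilon$ for $k\le t\le T$, then

$$X_{T+1}\le X_k+\varepsilon-\frac\delta2\sum_{t=k}^T\gamma_t .$$

Hence $X_t<\varepsilon$ infinitely often. Upward steps tend to zero, so every late excursion above $\varepsilon$ starts below $2\varepsilon$ and stays below $3\varepsilon$. □

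## 5. THE LIMIT OF STOCHASTIC SOFT-BAYES

Start from any $z_1\in\Delta$ with positive entries. At time $t$, draw $i_t$ from $p$ independently of the past, and set

$$z_{t+1,j}=(1-\alpha_t)\,z_{t,j}\,(1+\eta_t\xi_{t,j})+\frac{\alpha_t}d,\qquad \xi_{t,j}=\frac{b_{i_tj}}{\langle b_{i_t},z_t\rangle}-1. \tag{5}$$

The output is the average $\bar z_t$ of $z_1,\dots,z_t$. SSB as stated in [1] has uniform $z_1$, $\alpha_t=0$, and $\eta_t=\sqrt{\kappa/t}$ with $\kappa=(\log d)/(2d)$. The anytime algorithm of [2] has $\alpha_t=1-\eta_{t+1}/\eta_t$.

In Theorems 1–3, the step sizes $\eta_t\in(0,1)$ are deterministic and nonincreasing, with $\sum_t\eta_t=\infty$ and $\eta_t\log t\to0$. Put $\beta_t=\frac12\sum_{k<t}\eta_k^2$.

**Theorem 1 (Selection).** *Let $\alpha_t=0$. Almost surely, the following hold.*

*(a) If $\sum_t\eta_t^2<\infty$, then $z_t$ converges to a point of $Z^\star$ with support $S$.*

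*(b) If $\sum_t\eta_t^2=\infty$, then $\operatorname{dist}(z_t,Z^\circ)\to0$.*

*(c) In case (b), suppose $Z^\circ$ is a single point and $q_j$ lies in the affine hull of $\{q_k:k\in S^\circ\}$. Then $z_{t,j}=\exp(-(r_j+o(1))\beta_t)$.*

By (2), the exponent $r_j$ in (c) is the power of the point $q_j$ with respect to the Delaunay sphere.

**Theorem 2 (Rates).** *Let $\alpha_t=0$ and $\eta_t=\sqrt{\kappa/t}$ with $0<\kappa<1$, and put $\sigma=\kappa\rho/2$. Almost surely, the following hold.*

*(a) Both $z_t$ and $\bar z_t$ converge to one point of $Z^\circ$, whose support is $S^\circ$.*

*(b) $f(\bar z_t)-f^\star=O(\log^2t/t)$.*

*(c) If $\sigma<1/2$, then $\operatorname{dist}(\bar z_t,Z^\circ)=\Theta(t^{-\sigma})$. Otherwise this distance is $O(\log^2t/\sqrt t)$.*

**Theorem 3 (Central path).** *Suppose $\sum_t\eta_t^2=\infty$, $\alpha_t\in[0,1)$, and $2\alpha_t/(d\eta_t^2)\to\mu\in(0,\infty)$. Then $z_t$ converges almost surely to the unique minimizer $z^\mu$ over $Z^\star$ of*

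$$R(z)=\langle v,z\rangle-\mu\sum_{j\in S}\log z_j .$$

For the correction of [2] with the step sizes of [1], we have $\alpha_t\sim1/(2t)$, so $\mu=2/\log d$.

The last result is non-asymptotic, and its constant does not depend on the conditioning of the system matrix.

**Theorem 4 (Constant step size).** *Suppose $b_{ij}\le Kb_{ik}$ for all $i,j,k$. Let $z_1$ be uniform, $\alpha_t=0$, and $\eta_t=\eta\in(0,1/2]$. Put $f_\eta(z)=f(z)+\frac\eta2\langle v,z\rangle$. For all $T\ge2$,*

$$\mathsf E f_\eta(\bar z_T)-\min_\Delta f_\eta\le C\left(\frac{\log d\,\log T}{\eta T}+\eta^{3/2}\right),$$

*where $C$ depends only on $K$ and $\min_ip_i$.*

When $\eta$ is small and $\eta^2T\gg\log d\log T$, this error is $o(\eta)$, which is of smaller order than the penalty.

## 6. PROOFS

### 6.1. The iterates approach the ML set

For positive $z\in\Delta$, let $D(z)=\min_{w\in Z^\star}\mathrm{KL}(w\|z)$, and let $\Pi z$ be the minimizer. Pinsker's inequality gives $\|\Pi z-z\|_1^2\le2D(z)$. Conversely, if $z\to w\in Z^\star$, then $D(z)\le\mathrm{KL}(w\|z)\to0$.

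To handle the unbounded derivatives, put

$$\tilde u_i=\max\{u_i,p_i/2\},\qquad G(z)=\sum_i\frac{p_i}{\tilde u_i(z)}-1 .$$

If $\tilde u(z)\ne u(z)$, then $G(z)\ge1$. Otherwise, since $\sum_ip_iu_i(z)=1-\langle s,z\rangle$,

$$G(z)=\sum_ip_i\frac{e_i(z)^2}{u_i(z)}+\langle s,z\rangle .$$

So $G$ is continuous on $\Delta$, vanishes exactly on $Z^\star$, and satisfies $\|e(z)\|^2\le CG(z)$.

We have $\xi_{t,j}=(1+q_{i_tj})/u_{i_t}(z_t)-1$. Define $\tilde\xi_{t,j}$ in the same way with $\tilde u$ in place of $u$. It is bounded and lies in $[-1,\xi_{t,j}]$. In Theorems 1–3 we have $\alpha_t\le C\eta_t^2$, so (5) gives

$$\log z_{t+1,j}-\log z_{t,j}\ge\eta_t\tilde\xi_{t,j}-C\eta_t^2 .$$

For $w\in Z^\star$, the quantity $\langle w,\tilde\xi_t\rangle=1/\tilde u_{i_t}(z_t)-1$ has conditional mean $G(z_t)$. Taking $w=\Pi z_t$, we obtain

$$D(z_{t+1})\le D(z_t)-\eta_tG(z_t)+\eta_t\zeta_t+C\eta_t^2. \tag{6}$$

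Lemma 1 with $g_t=G(z_t)-C\eta_t$ shows that $D(z_t)\to0$. In particular, every cluster point of $z_t$ lies in $Z^\star$. For large $t$, the truncation is inactive and

$$|\xi_{t,j}-q_{i_tj}|\le C\|e(z_t)\|\to0. \tag{7}$$

### 6.2. Proof of Theorem 1

Let $\chi_t\in\mathbb R^n$ have entry $1/(p_{i_t}u_{i_t}(z_t))$ at position $i_t$ and zeros elsewhere. Then $\xi_{t,j}=\langle\chi_t,q_j-e(z_t)\rangle_p$. Put $\lambda_t=\sum_{k<t}\eta_k(\chi_k-\mathbf 1)$ and $\tau_t=\sum_{k<t}\eta_k$. Taking logarithms in (5) gives the exact identity

$$\log z_{t,j}=\langle\lambda_t,q_j\rangle_p-\tau_ts_j-\beta_tv_j+\nu_t+h_{t,j}, \tag{8}$$

where $\nu_t$ does not depend on $j$, $h_{1,j}=\log z_{1,j}$, and

$$h_{t+1,j}-h_{t,j}=\log(1+\eta_t\xi_{t,j})-\eta_t\xi_{t,j}+\tfrac12\eta_t^2v_j .$$

By (7), for large $t$,

$$\left|h_{t+1,j}-h_{t,j}-\tfrac12\eta_t^2\left(v_j-q_{i_tj}^2\right)\right|\le C\eta_t^2\left(\|e(z_t)\|+\eta_t\right). \tag{9}$$

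The terms $v_j-q_{i_tj}^2$ are bounded martingale differences. Hence $h_t$ converges if $\beta_t$ is bounded. Otherwise $h_t=o(\beta_t)$, by (4).

Let $\delta\in\mathbb R^d$ satisfy $\sum_j\delta_j=0$ and $\sum_j\delta_jq_j=0$, as any difference of two ML estimates does. Then $\langle s,\delta\rangle=0$, and (8) reduces to

$$\langle\delta,\log z_t\rangle=-\beta_t\langle v,\delta\rangle+\langle\delta,h_t\rangle. \tag{10}$$

**Lemma 2.** *Let $\mathcal P\subseteq\Delta$ be a polytope containing all cluster points of $z_t$. Suppose $\langle w-w',\log z_t\rangle$ has a finite limit for all $w,w'\in\mathcal P$. Then $z_t$ converges to a point of maximal support in $\mathcal P$.*

*Proof.* Let $z_t\to z'$ along a subsequence. Then $\langle z',\log z_t\rangle$ is bounded along it, and hence so is $\langle w,\log z_t\rangle$ for every $w\in\mathcal P$. Thus $z'$ has maximal support. If $z''$ is another cluster point, computing the limit of $\langle z'-z'',\log z_t\rangle$ along both subsequences gives $\langle z'-z'',\log z'-\log z''\rangle=0$. Therefore $z'=z''$. □

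Part (a) follows from (10) and Lemma 2 with $\mathcal P=Z^\star$.

For (b), let $z_t\to z'$ along a subsequence, and take $w\in Z^\circ$ and $\delta=w-z'$. The left side of (10) is at most $-\langle z',\log z_t\rangle$, which is bounded along the subsequence. The right side is $\beta_t(\langle v,z'\rangle-v^\circ+o(1))$. Hence $z'\in Z^\circ$.

For (c), write $q_j$ as an affine combination of the $q_k$, $k\in S^\circ$. Let $\delta$ be the $j$-th unit vector minus the vector of coefficients. Then $\langle v,\delta\rangle=r_j$ by (2). Since $\log z_{t,k}$ is bounded for $k\in S^\circ$, (10) gives the claim. □

### 6.3. Proof of Theorem 2

**Step 1: convergence.** Here $\beta_t=\frac\kappa2\log t+O(1)$. Summing (6) and using (4) gives

$$\sum_{k<t}\eta_kG(z_k)=O(\log t). \tag{11}$$

Since $\eta_k^2\|e(z_k)\|\le\eta_k^{5/2}+C\eta_k^{3/2}G(z_k)$, summation by parts shows that $\sum_k\eta_k^2\|e(z_k)\|<\infty$. By (9), $h_t$ converges. Theorem 1(b), identity (10), and Lemma 2 with $\mathcal P=Z^\circ$ now prove (a).

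Call the limit $z_\infty$. Averaging (8) against $z_\infty$ gives $\nu_t=\beta_tv^\circ+O(1)$, so

$$\log z_{t,j}=\langle\lambda_t,q_j\rangle_p-\tau_ts_j-\beta_t(v_j-v^\circ)+O(1). \tag{12}$$

When the truncation is inactive, the conditional mean of $\chi_t-\mathbf 1$ has entries $1/u_i-1=-e_i+e_i^2/u_i$. Therefore, for large $t$,

$$\lambda_{t+1}-\lambda_t=\eta_t\left(-e(z_t)+\zeta_t+\varepsilon_t\right),\qquad\|\varepsilon_t\|\le CG(z_t). \tag{13}$$

Here $\zeta_t$ is the centered version of $\chi_t$ computed with $\tilde u$, so it is bounded.

**Step 2: an energy estimate.**

**Lemma 3.** *Fix $A\subseteq\{1,\dots,d\}$, $\psi\in\mathbb R^n$, and $\theta>0$. Let $P$ be the orthogonal projection onto $\{q_j:j\in A\}^\perp$, and put $\omega_t=P(\lambda_t-\beta_t\psi)$. Suppose that*

$$\log z_{t,j}\le\langle\omega_t,q_j\rangle_p-\theta\log t+O(1)\quad\text{for all }j\notin A .$$

*Then*

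$$\|\omega_T\|^2+\sum_{t<T}\eta_t\sum_{j\notin A}z_{t,j}=O\left(T^{1/2-\theta}+\log^2T\right).$$

*Proof.* By the hypothesis and $\log x\le x-1$, for some finite random $B$,

$$-\langle\omega_t,e(z_t)\rangle_p=-\sum_{j\notin A}z_{t,j}\langle\omega_t,q_j\rangle_p\le\sum_{j\notin A}z_{t,j}\log\frac{Bt^{-\theta}}{z_{t,j}}\le\sum_{j\notin A}\left(Bt^{-\theta}-z_{t,j}\right).$$

With (13), this gives, for large $t$,

$$\begin{aligned}\|\omega_{t+1}\|^2-\|\omega_t\|^2\le{}&2\eta_t\sum_{j\notin A}\left(Bt^{-\theta}-z_{t,j}\right)+2\eta_t\langle\omega_t,\zeta_t\rangle_p\\&+C\|\omega_t\|\left(\eta_tG(z_t)+\eta_t^2\right)+C\eta_t^2 .\end{aligned}$$

Let $\Lambda_T=1+\max_{t\le T}\|\omega_t\|$, which is $O(\sqrt T)$. By (4) with $\gamma_t=\eta_t\|\omega_t\|$, the martingale terms sum to $O(\Lambda_T\log T)$. By (11), so do the terms on the second line. The quantity to be bounded is therefore $O(T^{1/2-\theta}+\Lambda_T\log T)$. Taking the maximum over earlier times gives the same bound for $\Lambda_T^2$. Hence $\Lambda_T^2=O(T^{1/2-\theta}+\log^2T)$, and the claim follows. □

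**Step 3: the objective.** Take $A=S$. For $j\in S$, (12) and $z_{t,j}\le1$ give $\langle\lambda_t,q_j\rangle_p\le C\log t+O(1)$. Some combination of these $q_j$ with strictly positive weights is zero, so the bound also holds in absolute value, with a larger $C$. Thus $\|\lambda_t-P\lambda_t\|\le C\log t+O(1)$. By (12), for a deterministic $C_1$ and all $j$,

$$\log z_{t,j}\le\langle P\lambda_t,q_j\rangle_p+C_1\log t+O(1).$$

Apply (D) to $-\sum_{j\notin S}z_j\ge0$ and rescale. This gives $\psi$ with $\langle\psi,q_j\rangle_p=0$ on $S$ and $\frac\kappa2\langle\psi,q_j\rangle_p\le-C_1-1$ off $S$. Since $P\psi=\psi$, Lemma 3 applies with $\theta=1$. We obtain

$$\lambda_t=O(\log t),\qquad\sum_{t<T}\eta_t\sum_{j\notin S}z_{t,j}=O(\log^2T). \tag{14}$$

Summing (13) and using (4), (11), and (14) gives $\sum_{k<t}\eta_ke(z_k)=O(\log t)$. Summation by parts then yields

$$e(\bar z_t)=O(\log t/\sqrt t). \tag{15}$$

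If $s_j>0$, then (12) gives $z_{t,j}\le\exp(-\tau_ts_j+O(\log t))$, which is summable. So $\langle s,\bar z_t\rangle=O(1/t)$. Near $Z^\star$ we have $f(z)-f^\star\le\langle s,z\rangle+C\|e(z)\|^2$, and (b) follows.

**Step 4: the image.** Hoffman's error bound [20] states that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. Hence, for $z\in\Delta$,

$$M(z)\le\operatorname{dist}(z,Z^\circ)\le C\left(M(z)+\|e(z)\|\right).$$

By (15), it suffices to estimate $M(\bar z_T)$. As the step sizes decrease, $M(\bar z_T)\le(T\eta_T)^{-1}\sum_{t\le T}\eta_tM(z_t)$. If $\rho=\infty$, then $S^\circ=S$ and (14) finishes the proof.

Let $\rho<\infty$. By (2) and (12),

$$\log z_{t,j}=\langle\lambda_t-\beta_t\phi,q_j\rangle_p-\tau_ts_j-\beta_tr_j+O(1).$$

For $j\in S^\circ$, this says that $\langle\lambda_t-\beta_t\phi,q_j\rangle_p=O(1)$. So with $A=S^\circ$ and $\psi=\phi$, we have $\lambda_t-\beta_t\phi=\omega_t+O(1)$. Since $r_j\ge\rho$ off $S^\circ$, Lemma 3 applies with $\theta=\sigma$. It gives $M(\bar z_T)=O(T^{-\sigma}+\log^2T/\sqrt T)$.

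For the lower bound, let $w$ be a vertex attaining $\rho$. Identity (10) with $\delta=w-z_\infty$ gives

$$\sum_{j\notin S^\circ}\frac{w_j}{M(w)}\log z_{t,j}=-\sigma\log t+O(1).$$

The left side is at most $\log M(z_t)$. Hence $t^\sigma M(z_t)$ is bounded away from zero, and so is $T^\sigma M(\bar z_T)$. This proves (c). □

### 6.4. Proof of Theorem 3

The function $R$ is strictly convex where it is finite on $Z^\star$, so $z^\mu$ is unique and has support $S$. Put

$$V(z)=\mathrm{KL}(z^\mu\|z)-D(z)\ge0,\qquad\delta_t=\Pi z_{t+1}-z^\mu .$$

Since $D(z_t)\le\mathrm{KL}(\Pi z_{t+1}\|z_t)$, we have

$$V(z_{t+1})-V(z_t)\le\langle\delta_t,\log z_{t+1}-\log z_t\rangle .$$

By (5),

$$\log\frac{z_{t+1,j}}{z_{t,j}}=\log(1-\alpha_t)+\log(1+\eta_t\xi_{t,j})+\ell_{t,j},\qquad\ell_{t,j}=-\log\left(1-\frac{\alpha_t}{d\,z_{t+1,j}}\right).$$

The vector $\delta_t$ is a difference of ML estimates, so it is supported on $S$ and orthogonal to both $\mathbf 1$ and $\xi_t$. Moreover, $D(z_t)\to0$ and $z_{t+1}-z_t\to0$ imply $\delta_t=z_t-z^\mu+o(1)$. Expanding the logarithm and using (7) gives

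$$V(z_{t+1})\le V(z_t)+\tfrac12\eta_t^2(\zeta_t-g_t),$$

where

$$\zeta_t=\sum_j(z_{t,j}-z_j^\mu)\left(v_j-q_{i_tj}^2\right),\qquad g_t=\sum_{j\in S}\delta_{t,j}\left(v_j-\frac{2\ell_{t,j}}{\eta_t^2}\right)+o(1).$$

Consider a subsequence on which $z_t\to z'\in Z^\star$. If $z'_j>0$, then $2\ell_{t,j}/\eta_t^2\to\mu/z_j'$. If $z_j'=0$ and $j\in S$, then $2\ell_{t,j}/\eta_t^2\to\infty$ while $\delta_{t,j}\to-z_j^\mu<0$. So either $g_t\to+\infty$, or

$$g_t\to\langle\nabla R(z'),z'-z^\mu\rangle\ge R(z')-R(z^\mu).$$

Hence $\liminf g_t\ge0$. Along any subsequence with $g_t\to0$ we have $z_t\to z^\mu$, and so $V(z_t)\to0$. Lemma 1 with $\gamma_t=\eta_t^2/2$ gives $V(z_t)\to0$. Finally, $\mathrm{KL}(z^\mu\|z_t)=V(z_t)+D(z_t)\to0$. □

### 6.5. Proof of Theorem 4

Now $1+q_{ij}$ and $u_i$ lie in $[1/K,K]$, so we may take $\tilde u=u$. Then (6), (8), (9), and (13) hold for all $t$, and all constants below depend only on $K$ and $\min_ip_i$.

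**A quadratic model.** Let $w$ minimize $F(z)=\frac12\|e(z)\|^2+\langle s+\frac\eta2v,z\rangle$ over $\Delta$. Let $\tilde r=\nabla F(w)-\langle\nabla F(w),w\rangle\mathbf 1$. Then $\tilde r\ge0$, $\langle\tilde r,w\rangle=0$, and

$$F(z)-F(w)=\tfrac12\|e(z)-e(w)\|^2+\langle\tilde r,z\rangle. \tag{16}$$

Taylor expansion gives $|f_\eta-f^\star-F|\le C\|e\|^3$ and $\|e\|^2\le C(f-f^\star)$. By comparison with a point of $Z^\star$, the minimizers of both $F$ and $f_\eta$ satisfy $\|e\|^2\le C\eta$. Also $\|e(z)\|^3\le C\|e(z)-e(w)\|^2+C\eta^{3/2}$. Consequently

$$f_\eta(z)-\min f_\eta\le C\left(F(z)-F(w)+\eta^{3/2}\right),$$

and it suffices to bound the mean of (16) at $\bar z_T$.

**Error terms.** Put $\Gamma=\eta\sum_{t\le T}G(z_t)$ and $B_T=\eta T\log d+\eta^{7/2}T^2$. Summing (6) gives $\Gamma\le\log d+C\eta^2T+\eta\sum_t\zeta_t$, and trivially $\Gamma\le C\eta T$. Hence

$$\mathsf E\,\Gamma\le\log d+C\eta^2T,\qquad\mathsf E\,\Gamma^2\le CB_T .$$

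In (9), use $\|e\|\le\sqrt\eta+CG/\sqrt\eta$. The martingale sums in (9) are bounded, uniformly in $j$, by $C\eta^2$ times the total deviation of the detector draw counts from their means. That deviation has mean at most $C\sqrt T$. So for $t\le T$,

$$\mathsf E\|h_t-h_1\|_\infty\le C\left(\log d+\eta^{5/2}T\right).$$

**Energy.** Put $\omega_t=\lambda_t+\eta(t-1)e(w)$. By (13),

$$\omega_{t+1}-\omega_t=\eta\left(e(w)-e(z_t)+\zeta_t+\varepsilon_t\right). \tag{17}$$

Up to a term independent of $j$, (8) reads $\log z_{t,j}=\langle\omega_t,q_j\rangle_p-\eta(t-1)\tilde r_j+h_{t,j}$. Pair this with $z_t-w$, and use $\langle z_t-w,\log z_t\rangle\ge-\log d$. Since $h_1$ is a constant vector,

$$\langle\omega_t,e(z_t)-e(w)\rangle_p\ge\eta(t-1)\langle\tilde r,z_t\rangle-\log d-2\|h_t-h_1\|_\infty .$$

Let $\Lambda=\max_{t\le T+1}\|\omega_t\|$. Expand $\|\omega_{t+1}\|^2$ by (17), sum over $t$, and take the maximum of the partial sums. By Doob's inequality, the martingale contributes at most $C\eta\sqrt{T\,\mathsf E\Lambda^2}$ in mean. The terms $\varepsilon_t$ contribute at most $C\,\mathsf E[\Lambda\Gamma]$. Therefore

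$$\mathsf E\Lambda^2+\eta^2\sum_{t\le T}(t-1)\,\mathsf E\langle\tilde r,z_t\rangle\le CB_T+C\sqrt{B_T\,\mathsf E\Lambda^2},$$

so the left side is at most $CB_T$.

Summing (17) now gives $\mathsf E\|e(\bar z_T)-e(w)\|^2\le CB_T/(\eta T)^2$. The bound on the weighted sum holds for every $T$, so summation by parts gives

$$\mathsf E\langle\tilde r,\bar z_T\rangle\le C\left(\frac{\log d\,\log T}{\eta T}+\eta^{3/2}\right).$$

Substituting these two bounds in (16) completes the proof. □

## 7. AN EXAMPLE

Take three pixels and three detectors, with system matrix columns $(\mathbf 1+q_j)/3$, where $0\le\epsilon\le1/10$ and

$$q_{1},q_3=\pm\tfrac12(1,-1,0)+\epsilon(1,1,-2),\qquad q_2=-2\epsilon(1,1,-2).$$

Let the true image be uniform and the counts noiseless, so that $p$ is uniform. The initial iterate is then the true image and an exact ML estimate, and EM never leaves it.

For $\epsilon=0$, we have $Z^\star=\{(x,1-2x,x):0\le x\le1/2\}$ and $v=(1/6,0,1/6)$. SSB leaves the true image and converges almost surely to the point source $(0,1,0)$. With the step sizes of [1], the distance to this limit is $\Theta(t^{-\sigma})$ with $\sigma=(\log3)/72\approx0.015$. The drift is very slow, and the objective, which converges at rate $O(\log^2t/t)$, gives no sign of it. With the correction of [2], the limit has $x\approx0.33$ and is close to the truth.

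For $\epsilon>0$, the uniform image is the only ML estimate. However, $f_\eta(0,1,0)-f^\star\le C\epsilon^2$, while $f_\eta(z)-f^\star\ge\eta(z_1+z_3)/12$. Theorem 4 gives, with an absolute constant $C$,

$$\mathsf E\left[\bar z_{T,1}+\bar z_{T,3}\right]\le C\left(\frac{\epsilon^2}\eta+\sqrt\eta+\frac{\log T}{\eta^2T}\right).$$

So a constant step size with $\epsilon^2\ll\eta\ll1$ still produces nearly a point source. Ill-conditioning is enough for the effect.

## 8. CONCLUDING REMARKS

We have identified the image that Stochastic Soft-Bayes reconstructs and the rate at which it gets there. The sampling noise selects a Delaunay cell among the ML estimates. The correction term of [2] was introduced to make a regret bound work, but it also changes the reconstruction: it keeps every pixel that some ML estimate uses.

Two questions remain. First, suppose (1) has several solutions and the step sizes decay much more slowly than $t^{-1/2}$. Theorem 1 gives convergence to the set $Z^\circ$, and we do not know whether the iterates always converge to one point. Second, ordered-subset methods such as RAMLA have a similar multiplicative form. It would be useful to know which linear program they select, and how strongly it affects reconstructions from clinical data.
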